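\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Brac}{\mathsf{Brac}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Solution of the generalized bracelet conditions]{Generalized unistochastic matrices\\ and the solution of the bracelet conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
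A $d\times d$ bistochastic matrix is $s$-unistochastic if its entries are the normalized squared Frobenius norms of the $s\times s$ blocks of a unitary matrix. Any two of its rows satisfy the generalized bracelet condition of Nechita, Ouyang and Szczepanek, which is defined by a system of quadratic matrix equations. We solve this condition for all $d$ and $s$, replacing it by explicit scalar inequalities. We then determine all possible block norms of a unitary matrix cut into three block rows and three block columns of arbitrary sizes. In particular, a $3\times3$ matrix is $s$-unistochastic exactly when it is the mean of $s$ unistochastic matrices, and such matrices fill the fraction $1-(1-8\pi^2/105)s^{-3}$ of the Birkhoff polytope. For $d\geq4$ the bracelet conditions are not sufficient at any order $s$, but they are asymptotically sufficient. For fixed $d$ and $s\to\infty$, the matrices that are not $s$-unistochastic have volume $(c_d+O(1/s))s^{-(2d-3)}$ with $c_d>0$, and all but a fraction $O(1/s)$ of them violate a generalized bracelet condition.
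\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Which transition probabilities can a unitary evolution produce? Let $\mathsf B_d$ be the \emph{Birkhoff polytope} of bistochastic matrices, that is, of non-negative $d\times d$ matrices whose rows and columns sum to one. A matrix $B\in\mathsf B_d$ is \emph{unistochastic} if $B_{ij}=|U_{ij}|^2$ for some unitary $U\in\mathcal U(d)$. We write $\mathsf U_d$ for the set of such matrices.

The basic obstruction to unistochasticity comes from the orthogonality of two rows. For $\alpha,\beta$ in the simplex $\Delta_d$ of probability vectors, put
\[
g_i(\alpha,\beta):=\sqrt{\alpha_i\beta_i}-\sum_{j\neq i}\sqrt{\alpha_j\beta_j},
\qquad
\Brac_d:=\{(\alpha,\beta)\in\Delta_d^2 : g_i(\alpha,\beta)\leq0\text{ for all } i\}.
\]
The pair $(\alpha,\beta)$ lists the squared moduli of two orthonormal vectors exactly when it belongs to $\Brac_d$; this is the \emph{bracelet condition}. For $d=3$ it characterizes unistochastic matrices, by a theorem of Au-Yeung and Poon \cite{AP}. The geometry of $\mathsf U_3$ was worked out in \cite{Nak,BEKTZ}, and Dunkl and \.Zyczkowski \cite{DZ} found that
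\begin{equation}\label{eq:DZ}
\vol\mathsf U_3/\vol\mathsf B_3=8\pi^2/105 .
\end{equation}
For $d\geq4$ the bracelet conditions are no longer sufficient, see \cite{RKPZ}.

If the system interacts with a maximally mixed environment of dimension $s$, the possible transition matrices form the larger set
\[
\mathsf U_{d,s}:=\Big\{\big(\tfrac1s\|U_{ij}\|_F^2\big)_{i,j=1}^d : U\in\mathcal U(ds)\Big\},
\]
where the $U_{ij}$ are the $s\times s$ blocks of $U$. These \emph{$s$-unistochastic} matrices were defined by Shahbeigi, Amaro-Alcal\'a, Pucha\l a and \.Zyczkowski \cite{SAPZ}. They were studied systematically by Nechita, Ouyang and Szczepanek \cite{NOS}, who proved that $\bigcup_s\mathsf U_{d,s}$ is dense in $\mathsf B_d$. The central tool of \cite{NOS} is the \emph{generalized bracelet condition}: a pair $(\alpha,\beta)\in\Delta_d^2$ belongs to $\Brac_{d,s}$ if there are complex $s\times s$ matrices $A_j,B_j$ with
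\begin{equation}\label{eq:def-brac}
\sum_jA_jA_j^*=\sum_jB_jB_j^*=I_s,\qquad \sum_jA_jB_j^*=0,\qquad
\|A_j\|_F^2=s\alpha_j,\quad\|B_j\|_F^2=s\beta_j .
\end{equation}
The bistochastic matrices whose pairs of distinct rows and pairs of distinct columns all lie in $\Brac_{d,s}$ form a set $\mathsf L_{d,s}\supseteq\mathsf U_{d,s}$.

Unlike its classical counterpart $\Brac_{d,1}=\Brac_d$, condition \eqref{eq:def-brac} is not a test, since it still quantifies over matrices. In \cite{NOS} it is solved for $d=2$ and on a two-dimensional slice for $d=3$, and a necessary scalar condition is given in general. The set $\mathsf U_{3,2}$ is explored there numerically, and a description of the circulant part of $\mathsf U_{3,3}$ suggested by \cite{SAPZ} is refuted. To our knowledge, $\mathsf U_{3,s}$ has not been determined for any $s\geq2$, even among circulant matrices.

\smallskip

In this paper we solve \eqref{eq:def-brac} for all $d$ and $s$. Theorem \ref{thm:bracelet} states that
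\[
\Brac_{d,s}=\tfrac1s\big(\underbrace{\Brac_d+\dots+\Brac_d}_{s}\big)
\]
and, together with Proposition \ref{prop:explicit}, describes this set by scalar inequalities. They involve the fractional parts of the numbers $s\alpha_i$ and $s\beta_i$.

We then extend the theorem of Au-Yeung and Poon to blocks of arbitrary sizes. For $t\in\mathbb R_+^3$ and $r_i:=\sqrt{t_i}$, let
\begin{equation}\label{eq:omega}
\begin{aligned}
\Pi(t)&:=(1-r_1-r_2-r_3)(1-r_1+r_2+r_3)(1+r_1-r_2+r_3)(1+r_1+r_2-r_3),\\
\omega(t)&:=\sqrt{\Pi(t)}\ \text{ if } r_1+r_2+r_3<1,\qquad \omega(t):=0\ \text{ otherwise.}
\end{aligned}
\end{equation}
By Theorem \ref{thm:three}, a non-negative $3\times3$ matrix $M$ lists the squared Frobenius norms of the blocks of some unitary matrix if and only if its row and column sums are integers and
\[
\dist\big(2M_{12}+M_{11}+M_{22}-M_{33},\,2\mathbb Z+1\big)\geq\omega(M_{11},M_{22},M_{33})
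\]
for each of the six orderings of its columns. When the diagonal vanishes, this says that $M_{12}$ is an integer. That special case is the quantization along edges found in \cite[Proposition 3.13]{NOS}, a finite analogue of the integrality of Kitaev's flow \cite[Appendix C]{Kit}. Our inequality is its sharp quantitative form, and there is no other obstruction.

It follows that $\mathsf B_3\setminus\mathsf U_{3,s}$ consists of $6s$ disjoint holes, each a copy of one of the six holes of $\mathsf U_3$ shrunk by the factor $s$. Hence (Corollary \ref{cor:U3s})
\[
\frac{\vol\mathsf U_{3,s}}{\vol\mathsf B_3}=1-\Big(1-\frac{8\pi^2}{105}\Big)\frac1{s^3}.
\]
Moreover, $\mathsf U_{3,s}$ is the set of means of $s$ unistochastic matrices. For the transition probabilities of a three-level system, a maximally mixed $s$-level environment is therefore exactly as powerful as a fair $s$-sided die. When $s\geq2$, real orthogonal matrices already produce all of $\mathsf U_{3,s}$ (Proposition \ref{prop:ortho}).

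\smallskip

For $d\geq4$ we have $\mathsf U_{d,s}\neq\mathsf L_{d,s}$ for every $s$ (Proposition \ref{prop:strict}), and we do not describe $\mathsf U_{d,s}$ completely. We show, however, that the two sets agree on the matrices having at most $2d-3$ entries below $3d/s$ (Theorem \ref{thm:few}). This gives the exact rate, in volume, in the density theorem of \cite{NOS}. For fixed $d\geq3$ and $s\to\infty$, Theorem \ref{thm:volume} states that
\[
\vol(\mathsf B_d\setminus\mathsf U_{d,s})=\frac{c_d}{s^{2d-3}}+O\Big(\frac1{s^{2d-2}}\Big),
\qquad
\vol(\mathsf L_{d,s}\setminus\mathsf U_{d,s})=O\Big(\frac1{s^{2d-2}}\Big),
\]
where $c_d>0$ is given by an integral formula.

\medskip

Section \ref{sec:realizable} collects elementary constructions of block unitary matrices. The generalized bracelet conditions are solved in Section \ref{sec:bracelet}. Sections \ref{sec:three} and \ref{sec:ortho} treat dimension three, over the complex and the real numbers respectively, and Section \ref{sec:higher} deals with higher dimensions.

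\section{Block norms of unitary matrices}\label{sec:realizable}

We write $[n]:=\{1,\dots,n\}$ and $\fr(x):=x-\lfloor x\rfloor$. Inequalities, integer parts and fractional parts of vectors and matrices are taken entrywise. A \emph{line} of a matrix is a row or a column. For non-negative vectors put $|u|:=\sum_ju_j$ and $F(u,v):=\sum_j\sqrt{u_jv_j}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:F}
F(u,v)\leq\sqrt{|u|\,|v|},\qquad F(u+u',v+v')\geq F(u,v)+F(u',v').
\end{equation}

Since $g_i+g_j\leq0$ for $i\neq j$, at most one of the numbers $g_i(\alpha,\beta)$ is positive. We call $(\alpha,\beta)\in\Delta_d^2$ \emph{degenerate} if $g_i(\alpha,\beta)=0$ for some $i$. A degenerate pair lies in $\Brac_d$. It comes from two real orthonormal vectors: take entrywise square roots and change the sign of $\sqrt{\beta_i}$.

It is convenient to drop the normalization and to allow unequal blocks.

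\begin{definition}
A non-negative matrix $M$ with integer row sums $m_i$ and integer column sums $n_j$ is \emph{realizable} if there is a unitary matrix with blocks $U_{ij}$ of size $m_i\times n_j$ such that $\|U_{ij}\|_F^2=M_{ij}$ for all $i,j$. Empty blocks are allowed.
\end{definition}

Thus $B\in\mathsf B_d$ is $s$-unistochastic if and only if $sB$ is realizable.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Non-negative integer matrices are realizable. Realizability is preserved by sums, by transposition, by permutations of rows or of columns, and by merging (adding together) two rows or two columns.
\item[(b)] A non-negative matrix with integer line sums, at most two non-zero rows, and column sums at most one is realizable.
\item[(c)] If $p,q\in\Delta_d$ and $p_1=q_1$, then some matrix in $\mathsf U_d$ has first row $p$ and first column $q$.
\item[(d)] Let $d\geq3$, let $(\alpha,\beta)\in\Delta_d^2$ satisfy $g_d(\alpha,\beta)\leq0$, and let $q\in\Delta_d$ have $q_1=\alpha_d$ and $q_2=\beta_d$. Then some realizable $d\times d$ matrix with entries at most $2$ has first two rows $\alpha,\beta$ and last column $q$.
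\end{enumerate}
\end{lemma}

\begin{proof}
(a) Sums are realized by blockwise direct sums, as in \cite[Proposition 2.6]{NOS}. A matrix unit $E_{ij}$ is realized by a $1\times1$ unitary. The other claims are immediate.

(b) Delete the zero columns, so that the two rows are $u$ and $(1-u_j)_j$. By Horn's theorem \cite{Horn}, every vector with entries in $[0,1]$ and integer sum is the diagonal of a real orthogonal projection. Apply this to $u$, and use orthonormal bases of the range and of the kernel as the two block rows.

(c) Take an orthogonal matrix with first row $(\sqrt{p_j})_j$. The rest of its first column has length $\sqrt{1-q_1}$. Left multiplication by $1\oplus O$, for a suitable orthogonal $O$, turns it into $(\sqrt{q_i})_{i\geq2}$.

(d) Choose $\theta$ with $\cos\theta\sum_{j<d}\sqrt{\alpha_j\beta_j}=-\sqrt{\alpha_d\beta_d}$. In $(\mathbb R^2)^{d-1}\oplus\mathbb R$ consider the two vectors with components $\sqrt{\alpha_j}(1,0)$ and $\sqrt{\beta_j}(\cos\theta,\sin\theta)$ for $j<d$, and with last coordinates $\sqrt{\alpha_d}$ and $\sqrt{\beta_d}$. They are orthonormal, so they are the first two rows of an orthogonal matrix of size $2d-1$. As in (c), we may arrange that its last column is $(\sqrt{q_1},\dots,\sqrt{q_d},0,\dots,0)$. For $i\leq d$ put row $i$ in the $i$-th block row, and put the remaining rows in the third block row. The block columns have width at most two, which bounds the entries.
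\end{proof}

\section{Solving the generalized bracelet conditions}\label{sec:bracelet}

Let $a,b\in\mathbb R_+^d$ with $|a|=|b|=s$. We call an index $i$ \emph{tight} if
\[
a_i+b_i\leq s<\lceil a_i\rceil+\lceil b_i\rceil .
\]
Neither $a_i$ nor $b_i$ can then be an integer, so tightness is equivalent to
\begin{equation}\label{eq:tight}
a_i=k+x,\quad b_i=l+y,\qquad k,l\in\mathbb Z_{\geq0},\quad k+l=s-1,\qquad x,y>0,\quad x+y\leq1 .
\end{equation}

\begin{definition}
For a tight index $i$, with $x,y$ as in \eqref{eq:tight}, consider the convex set
\[
\mathcal D_i:=\{(\alpha',\beta')\in\Delta_d^2 : \alpha'\leq a,\ \beta'\leq b,\ \alpha'_i=x,\ \beta'_i=y\}.
\]
The pair $(a,b)$ \emph{passes the test at} an index $i$ if either $i$ is not tight, or $g_i\leq0$ at some point of $\mathcal D_i$.
\end{definition}

\begin{theorem}\label{thm:bracelet}
Let $d\geq2$, $s\geq1$ and $(\alpha,\beta)\in\Delta_d^2$. The following are equivalent:
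\begin{enumerate}
\item[(i)] $(\alpha,\beta)\in\Brac_{d,s}$;
\item[(ii)] $(\alpha,\beta)$ is the arithmetic mean of $s$ elements of $\Brac_d$;
\item[(iii)] for every $i\in[d]$, we have $\alpha_i+\beta_i\leq1$ and $(s\alpha,s\beta)$ passes the test at $i$.
\end{enumerate}
If these conditions hold and $(\alpha,\beta)\notin\Brac_d$, then the $s$ pairs in (ii) can be chosen degenerate.
\end{theorem}

Before the proof, we turn the test into a formula. For a tight index $i$, the coordinates of $a$ and of $b$ other than $i$ sum to at least $1-x$ and $1-y$, respectively. Since $F$ is increasing in each variable, the test is passed if and only if there are vectors $u,v$, indexed by $j\neq i$, with
\begin{equation}\label{eq:test}
0\leq u_j\leq a_j,\quad 0\leq v_j\leq b_j,\quad |u|\leq1-x,\quad|v|\leq1-y,\quad \sqrt{xy}\leq F(u,v).
\end{equation}

\begin{proposition}\label{prop:explicit}
Let $i$ be tight. Let $j$ range over the indices $j\neq i$ with $a_jb_j>0$, and put $p_j:=a_j/(1-x)$ and $q_j:=b_j/(1-y)$. If $\sum_j\min(p_j,q_j)\geq1$, the test at $i$ is passed. Otherwise it is passed if and only if
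\[
\sqrt{\frac{xy}{(1-x)(1-y)}}\leq\sum_j\sqrt{\min(p_j,\lambda q_j)\,\min(q_j,\mu p_j)}.
\]
Here $\lambda$ solves $\sum_j\min(p_j,\lambda q_j)=1$ if $|p|>1$, and $\lambda=\infty$ otherwise; $\mu$ is defined in the same way with $p$ and $q$ exchanged.
\end{proposition}

\begin{proof}
After rescaling \eqref{eq:test}, we have to maximize $F(u,v)$ subject to $0\leq u\leq p$, $0\leq v\leq q$ and $|u|,|v|\leq1$. In the first case the value $1$ is attained with $u=v$. This suffices, because $x+y\leq1$ means $xy\leq(1-x)(1-y)$.

In the second case $\lambda,\mu>1$. Put $u_j:=\min(p_j,\lambda q_j)$, $v_j:=\min(q_j,\mu p_j)$ and $\tau_j:=\sqrt{v_j/u_j}$. Then $\tau_j\geq\lambda^{-1/2}$, with equality whenever $u_j<p_j$. Hence every feasible $(u',v')$ satisfies
\[
\sum_j\tau_j(u'_j-u_j)=\sum_j(\tau_j-\lambda^{-1/2})(u'_j-u_j)+\lambda^{-1/2}(|u'|-|u|)\leq0 .
\]
In the same way $\sum_j\tau_j^{-1}(v'_j-v_j)\leq0$. Therefore
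\[
2F(u',v')\leq\sum_j(\tau_ju'_j+\tau_j^{-1}v'_j)\leq\sum_j(\tau_ju_j+\tau_j^{-1}v_j)=2F(u,v),
\]
so $(u,v)$ is optimal.
\end{proof}

\subsection{Necessity of the test}

We first split the matrix equations into $s$ scalar inequalities, and then merge these into a single one. The next lemma performs the merging.

Call a quadruple $(x,y,u,v)$, with $x,y\geq0$ and $u,v\in\mathbb R_+^{d-1}$, \emph{admissible} if
\[
|u|\leq1-x,\qquad|v|\leq1-y,\qquad\sqrt{xy}\leq F(u,v).
\]
By \eqref{eq:F} this forces $xy\leq(1-x)(1-y)$, that is, $x+y\leq1$.

\begin{lemma}\label{lem:merge}
Let $(x_\nu,y_\nu,u_\nu,v_\nu)$, $\nu\in[s]$, be admissible. Suppose that $\sum_\nu x_\nu=k+x$ and $\sum_\nu y_\nu=l+y$, with $k,l,x,y$ as in \eqref{eq:tight}. Then there is an admissible quadruple $(x,y,u,v)$ with $u\leq\sum_\nu u_\nu$ and $v\leq\sum_\nu v_\nu$.
\end{lemma}

\begin{proof}
We use induction on $s$, the case $s=1$ being trivial. Put $z_\nu:=1-x_\nu-y_\nu\geq0$, so that $\sum_\nu z_\nu=1-x-y<1$.

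Suppose first that $y_1+y_2>1$; then $l\geq1$. Put $X:=x_1+x_2$ and $Y:=y_1+y_2-1$. We have $1-X=Y+z_1+z_2>0$, and for $\nu=1,2$
\begin{equation}\label{eq:ratio}
\frac{y_\nu}{1-x_\nu}=1-\frac{z_\nu}{1-x_\nu}\geq1-\frac{z_1+z_2}{1-X}=\frac Y{1-X}.
\end{equation}
Let $v':=v_1+v_2$, so that $|v'|\leq1-Y$. If $X=0$, let $u':=0$. If $X>0$, let
\[
u':=p_1u_1+p_2u_2,\qquad p_\nu:=\frac{x_\nu}X\cdot\frac{1-X}{1-x_\nu}\in[0,1].
\]
Then $|u'|\leq1-X$, and \eqref{eq:F} and \eqref{eq:ratio} give
\[
F(u',v')\geq\sum_{\nu=1}^2\sqrt{p_\nu x_\nu y_\nu}
=\sum_{\nu=1}^2x_\nu\sqrt{\frac{1-X}X\cdot\frac{y_\nu}{1-x_\nu}}\geq\sqrt{XY}.
\]
In both cases $(X,Y,u',v')$ is admissible. We substitute it for the first two quadruples and apply the induction hypothesis, with $l-1$ in place of $l$.

The same argument applies whenever two of the $x_\nu$, or two of the $y_\nu$, have sum greater than one. Suppose that this never happens. Then $s\geq3$, because for $s=2$ one of $k+x$ and $l+y$ exceeds one. Replace the first two quadruples by the admissible quadruples $(x_1+x_2,0,0,0)$ and $(0,y_1+y_2,0,0)$. Since
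\[
(x_1+x_2+x_3)+(y_1+y_2+y_3)=3-z_1-z_2-z_3>2,
\]
one of the two new quadruples can be merged with the third as above.
\end{proof}

\begin{proposition}\label{prop:necessary}
Let $M$ be a realizable matrix whose first two rows $a,b$ and whose $i$-th column all have sum $s$. Then $(a,b)$ passes the test at $i$.
\end{proposition}

\begin{proof}
Assume that $i$ is tight, and let $U$ realize $M$. The blocks $U_{1i},U_{2i}$ are $s\times s$ matrices. There are orthonormal bases $(e_\nu)$ and $(f_\nu)$ of $\mathbb C^s$ such that $U_{1i}^*e_\nu$ and $U_{2i}^*f_\nu$ are linearly dependent for every $\nu$. If $U_{2i}$ is invertible, take the singular vectors of $(U_{2i}^*)^{-1}U_{1i}^*$. In general, approximate $U_{2i}$ by invertible matrices and pass to a convergent subsequence of bases. This is a form of the generalized singular value decomposition \cite{PS}.

Put $\alpha^\nu_j:=\|U_{1j}^*e_\nu\|^2$ and $\beta^\nu_j:=\|U_{2j}^*f_\nu\|^2$. These are probability vectors, with $\sum_\nu\alpha^\nu=a$ and $\sum_\nu\beta^\nu=b$. Since $\sum_jU_{1j}U_{2j}^*=0$,
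\[
\sqrt{\alpha^\nu_i\beta^\nu_i}=\big|\langle U_{1i}^*e_\nu,U_{2i}^*f_\nu\rangle\big|
=\Big|\sum_{j\neq i}\langle U_{1j}^*e_\nu,U_{2j}^*f_\nu\rangle\Big|\leq\sum_{j\neq i}\sqrt{\alpha^\nu_j\beta^\nu_j}.
\]
Separating the $i$-th coordinates from the others gives $s$ admissible quadruples. Lemma \ref{lem:merge} now yields \eqref{eq:test}.
\end{proof}

\subsection{Sufficiency of the test}

\begin{proof}[Proof of Theorem \ref{thm:bracelet}]
The implication (ii)$\Rightarrow$(i) follows by taking direct sums, see \cite[Corollary 3.6]{NOS}. For (i)$\Rightarrow$(iii), complete the two block rows in \eqref{eq:def-brac} to a unitary matrix. Its block columns have width $s$, so $\alpha_i+\beta_i\leq1$, and Proposition \ref{prop:necessary} applies.

Assume (iii). If $(\alpha,\beta)\in\Brac_d$, then (ii) is trivial. So suppose that, say, $g_1(\alpha,\beta)>0$. We shall write $(s\alpha,s\beta)$ as a sum of $s$ degenerate pairs.

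We have $\alpha_1,\beta_1\in(0,1)$. Write $\alpha=(\alpha_1,(1-\alpha_1)\hat\alpha)$ and $\beta=(\beta_1,(1-\beta_1)\hat\beta)$ with $\hat\alpha,\hat\beta\in\Delta_{d-1}$, and put $\rho:=F(\hat\alpha,\hat\beta)\in[0,1]$. On the triangle $\{x,y\geq0,\ x+y\leq1\}$ consider the affine map $\Psi$ and the function $h$ given by
\[
\Psi(x,y):=\big((x,(1-x)\hat\alpha),\,(y,(1-y)\hat\beta)\big),\qquad
h:=g_1\circ\Psi=\sqrt{xy}-\rho\sqrt{(1-x)(1-y)} .
\]
Use the coordinates $w:=x-y\in[-1,1]$ and $z:=1-x-y\in[0,1-|w|]$. For fixed $w$, the function $h$ is strictly decreasing in $z$, non-negative at $z=0$ and non-positive at $z=1-|w|$. So it has a unique zero $z=\gamma(w)$. The function $\gamma$ has a compact graph and is therefore continuous. Also $\gamma(\pm1)=0$. The coordinates $(w_0,z_0)$ of $(\alpha_1,\beta_1)$ satisfy $z_0<\gamma(w_0)$.

Write $sw_0=k-l+w_*$, with integers $k,l\geq0$, $k+l=s-1$, and $w_*\in[-1,1]$. Consider the function $\sum_\nu\gamma(w_\nu)$ on the convex set
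\[
\Big\{(w_1,\dots,w_s)\in[-1,1]^s:\sum_\nu w_\nu=sw_0\Big\}.
\]
At $(w_0,\dots,w_0)$ it exceeds $sz_0$. At the point with $k$ coordinates $1$, $l$ coordinates $-1$ and one coordinate $w_*$, it equals $\gamma(w_*)$.

\emph{Case 1: $\gamma(w_*)\leq sz_0$.} By continuity the function takes the value $sz_0$. Thus $(w_0,z_0)$ is the mean of $s$ points $(w_\nu,\gamma(w_\nu))$. Their images under $\Psi$ are the required degenerate pairs.

\emph{Case 2: $\gamma(w_*)>sz_0$.} The point $(x,y)$ with coordinates $(w_*,sz_0)$ lies in the triangle and has $h(x,y)>0$, so $x,y>0$. From $x-y=sw_0-k+l$ and $x+y=1-sz_0$ we get
\[
s\alpha_1=k+x,\qquad s\beta_1=l+y .
\]
Hence the index $1$ is tight. The convex set $\mathcal D_1$ contains $\Psi(x,y)$, where $g_1>0$. By (iii) it also contains a point where $g_1\leq0$. Therefore it contains a pair $(\alpha',\beta')$ with $g_1(\alpha',\beta')=0$.

The non-negative vector $s\alpha-\alpha'$ has first coordinate $k$, and its other coordinates sum to $l$. For $s\beta-\beta'$ the roles of $k$ and $l$ are exchanged. With $\delta:=(1,0,\dots,0)$ we can therefore write
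\[
(s\alpha,s\beta)=(\alpha',\beta')+k\,(\delta,\beta'')+l\,(\alpha'',\delta),
\]
where $\alpha'',\beta''\in\Delta_d$ have first coordinate zero. The function $g_1$ vanishes on all $s$ pairs on the right.
\end{proof}

\section{Generalized unistochastic matrices in dimension three}\label{sec:three}

We begin by putting the classical description of $\mathsf U_3$ in a suitable form. Let
\[
\mathsf G:=\big\{G\in\mathsf B_3:\sqrt{G_{12}G_{21}}>\sqrt{G_{11}G_{22}}+\sqrt{G_{33}}\big\}.
\]
The next lemma rearranges the known formula for the area of the unitarity triangle, see \cite[Eq.~(16)]{DZ}. Note that $\omega\leq1$, because the four factors in \eqref{eq:omega} sum to $4$.

\begin{lemma}\label{lem:G}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(\alpha,\beta)\in\Delta_3^2$ with $\alpha_3+\beta_3\leq1$. Then $g_3(\alpha,\beta)>0$ if and only if
\[
\big|\sqrt{\alpha_2\beta_1}-\sqrt{\alpha_1\beta_2}\big|>\sqrt{1-\alpha_3-\beta_3}.
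\]
\item[(b)] Sending $G$ to its diagonal $t$ and to $f:=G_{12}-G_{21}$ defines a bijection from $\mathsf G$ onto the set $\{(t,f)\in\mathbb R_+^3\times\mathbb R:|f|<\omega(t)\}$.
\item[(c)] The set $\mathsf G$ is invariant under simultaneous permutations of rows and columns. Its elements have positive off-diagonal entries, and all their entries are less than one.
\item[(d)] $\mathsf B_3\setminus\mathsf U_3$ is the disjoint union of the six sets $\mathsf GP$, where $P$ is a permutation matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by squaring, using the identity
\[
\alpha_3\beta_3-\alpha_1\beta_1-\alpha_2\beta_2=\alpha_1\beta_2+\alpha_2\beta_1-(1-\alpha_3-\beta_3).
\]

The real matrices $G$ with line sums one are parametrized by $(t,f)$: for every cyclic permutation $(i,j,k)$ of $(1,2,3)$,
\begin{equation}\label{eq:param}
2G_{ij}=1-t_i-t_j+t_k+f,\qquad 2G_{ji}=1-t_i-t_j+t_k-f .
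\end{equation}
For $t\geq0$ we obtain
\[
4G_{ij}G_{ji}-4(r_ir_j+r_k)^2=\big[(1-r_k)^2-(r_i+r_j)^2\big]\big[(1+r_k)^2-(r_i-r_j)^2\big]-f^2=\Pi(t)-f^2 .
\]
If $G\in\mathsf G$, then $\Pi(t)>f^2$. The last three factors of $\Pi(t)$ are non-negative since $r_i\leq1$. So the first factor is positive, and $|f|<\omega(t)$. Conversely, if $|f|<\omega(t)$, then $G_{ij}G_{ji}>(r_ir_j+r_k)^2$ and $G_{ij}+G_{ji}>0$. Hence the off-diagonal entries are positive and $G\in\mathsf G$. This proves (b). It also proves (c), since a simultaneous permutation permutes $t$ and preserves $|f|$.

A matrix in $\mathsf B_3$ is not unistochastic exactly when $g_i>0$ on its first two rows for some $i$, which is then unique. By (a), the set where $g_3>0$ is the disjoint union of $\mathsf G$ and its image under the exchange of the first two columns. Permuting columns gives (d).
\end{proof}

\begin{theorem}\label{thm:three}
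Let $M$ be a non-negative $3\times3$ matrix with integer line sums. The following are equivalent:
\begin{enumerate}
\item[(i)] $M$ is not realizable;
\item[(ii)] for some ordering of the columns, $M=G+N$, where $G\in\mathsf G$ and $N$ is a non-negative integer matrix with zero diagonal;
\item[(iii)] for some ordering of the columns,
\begin{equation}\label{eq:hole}
\dist\big(2M_{12}+M_{11}+M_{22}-M_{33},\,2\mathbb Z+1\big)<\omega(M_{11},M_{22},M_{33}).
\end{equation}
\end{enumerate}
Moreover, (ii) and (iii) are equivalent for each fixed ordering.
\end{theorem}

\begin{proof}
(ii)$\Leftrightarrow$(iii). Let $t$ be the diagonal of $M$. By \eqref{eq:param} and Lemma \ref{lem:G}(b), inequality \eqref{eq:hole} holds exactly when some $G\in\mathsf G$ has diagonal $t$ and satisfies $M_{12}-G_{12}\in\mathbb Z$. This is clearly implied by (ii). Conversely, for such a $G$ the matrix $N:=M-G$ has zero diagonal, integer line sums and one integer off-diagonal entry. So all its entries are integers. They exceed $-1$ by Lemma \ref{lem:G}(c), so they are non-negative.

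\smallskip

(ii)$\Rightarrow$(i). Suppose that $G+N$ is realizable. Adding a non-negative integer matrix, we may assume that all off-diagonal entries of $N$ equal the same number $K$. All line sums are then $s=2K+1$. The index $3$ is tight for the first two rows, with $x=G_{13}$ and $y=G_{23}$. Every $(\alpha,\beta)\in\mathcal D_3$ has $\alpha_1\leq G_{11}$ and $\beta_2\leq G_{22}$, and hence $\alpha_2\geq G_{12}$ and $\beta_1\geq G_{21}$. Thus
\[
\sqrt{\alpha_2\beta_1}-\sqrt{\alpha_1\beta_2}\geq\sqrt{G_{12}G_{21}}-\sqrt{G_{11}G_{22}}>\sqrt{G_{33}}=\sqrt{1-x-y}.
\]
By Lemma \ref{lem:G}(a), $g_3>0$ throughout $\mathcal D_3$. This contradicts Proposition \ref{prop:necessary}.

\smallskip

(i)$\Rightarrow$(ii). We start with an observation.
\begin{itemize}
\item[$(\ast)$] A non-negative matrix with row sums $(1,1,2)$ and column sums $(1,1,2)$ is realizable if its first two rows satisfy $g_3(\alpha,\beta)\geq0$.
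\end{itemize}
Indeed, for a suitable $\theta$ the vectors
\[
(\sqrt{\alpha_1},\sqrt{\alpha_2},\sqrt{\alpha_3},0)\quad\text{and}\quad(\sqrt{\beta_1},\sqrt{\beta_2},\sqrt{\beta_3}\cos\theta,\sqrt{\beta_3}\sin\theta)
\]
are orthonormal, and any completion to an orthogonal matrix is a realization.

Now let $M$ be non-realizable. By Lemma \ref{lem:basic}(a), $X:=\fr(M)$ is not realizable either. Its entries are less than one and its line sums lie in $\{0,1,2\}$. If $X$ had a zero line, Lemma \ref{lem:basic}(b) would apply to $X$ or to its transpose. So the sum $n$ of all entries of $X$ lies in $\{3,4,5,6\}$. We show that $n=3$.

If $n=6$, all line sums equal $2$ and no index is tight for the first two rows. By Theorem \ref{thm:bracelet}, the first two rows of $X/2$ lie in $\Brac_{3,2}$. Completing the two block rows to a unitary matrix realizes $X$.

If $n=5$, we may assume that the row sums and the column sums are both $(1,2,2)$. By Lemma \ref{lem:basic}(c), some $W\in\mathsf U_3$ has the same first row and first column as $X$. Then $X-W$ is supported on a $2\times2$ block, which has line sums one and entries less than one. So $X-W$ is non-negative, and it is realizable by Lemma \ref{lem:basic}(b). Hence so is $X$.

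If $n=4$, we may assume that the row sums and the column sums are both $(1,1,2)$. Then $X_{11}+X_{12}+X_{21}+X_{22}=X_{33}<1$. This gives $X_{13}>X_{21}+X_{22}$ and $X_{23}>X_{11}+X_{12}$. By \eqref{eq:F}, $g_3>0$ on the first two rows, and $(\ast)$ realizes $X$.

Hence $n=3$ and $X\in\mathsf B_3\setminus\mathsf U_3$. After reordering the columns, $X\in\mathsf G$. Suppose that $\lfloor M\rfloor$ has a positive diagonal entry; by Lemma \ref{lem:G}(c) we may assume that it is the third. Then $X+E_{33}$ is realizable by $(\ast)$, and so is $M=(X+E_{33})+(\lfloor M\rfloor-E_{33})$. This contradiction proves (ii).
\end{proof}

Let $C:=E_{12}+E_{23}+E_{31}$ be the cyclic permutation matrix.

\begin{corollary}\label{cor:U3s}
For every $s\geq1$, the set $\mathsf U_{3,s}=\mathsf L_{3,s}$ consists of the arithmetic means of $s$ unistochastic matrices. Its complement is a disjoint union of $6s$ sets,
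\[
\mathsf B_3\setminus\mathsf U_{3,s}=\bigsqcup_{P}\ \bigsqcup_{k=0}^{s-1}\ \tfrac1s\big(\mathsf G+kC+(s-1-k)C^{\mathsf T}\big)P,
\]
where $P$ runs over the permutation matrices. Consequently,
\[
\frac{\vol\mathsf U_{3,s}}{\vol\mathsf B_3}=1-\Big(1-\frac{8\pi^2}{105}\Big)\frac1{s^3}.
\]
\end{corollary}

\begin{proof}
A matrix in $\mathsf B_3$ is determined by its first two rows. So it is $s$-unistochastic exactly when these rows lie in $\Brac_{3,s}$, and the first claim follows from Theorem \ref{thm:bracelet}.

The non-negative integer matrices with zero diagonal and line sums $s-1$ are the matrices $kC+(s-1-k)C^{\mathsf T}$. Theorem \ref{thm:three} therefore gives the union. It is disjoint, because $\fr(sB)$ determines $P$ by Lemma \ref{lem:G}(d), and $\lfloor sB\rfloor$ then determines $k$. Since $\mathsf B_3$ has dimension four, the union has volume $6s\cdot s^{-4}\vol\mathsf G=s^{-3}\vol(\mathsf B_3\setminus\mathsf U_3)$. It remains to use \eqref{eq:DZ}.
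\end{proof}

\begin{example}
Consider the circulant matrices $B=\lambda_1I+\lambda_2C+\lambda_3C^{\mathsf T}$, $\lambda\in\Delta_3$, studied in \cite{SAPZ,NOS}. After an odd permutation of the columns, $sB$ has trace $s$, so $\omega=0$. The even permutations show that $B\in\mathsf U_{3,s}$ if and only if
\[
\dist\big(s(\lambda_j-\lambda_k),\,s-1+2\mathbb Z\big)^2\geq\big(1-3\sqrt{s\lambda_i}\big)\big(1+\sqrt{s\lambda_i}\big)^3
\]
whenever $\{i,j,k\}=\{1,2,3\}$. For $s=1$ this is the familiar region bounded by a hypocycloid, obtained by removing one cap along each side of the triangle. For general $s$, one removes $s$ caps along each side, each smaller by the factor $s$.

For $s=2$ this is the region sampled numerically in \cite[Figure 1]{NOS}. For $s=3$ and $\lambda_2=\lambda_3$, the condition fails as soon as $\lambda_1<1/27$. So the point $\lambda=(1,13,13)/27$, used as a counterexample in \cite{NOS}, lies exactly on the boundary of $\mathsf U_{3,3}$.
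\end{example}

\begin{remark}
The realizable matrices are the matrices $(\Tr P_iQ_j)_{i,j}$, where $(P_i)$ and $(Q_j)$ are projective measurements on a finite-dimensional space. Theorem \ref{thm:three} thus determines all such matrices for two measurements with three outcomes. Equivalently, it determines the possible traces of the three diagonal blocks of a normal matrix with three non-collinear eigenvalues of given multiplicities. The case of $1\times1$ blocks is due to Williams \cite{Wil}.
\end{remark}

\section{Generalized orthostochastic matrices}\label{sec:ortho}

Let $\mathsf O_{d,s}\subseteq\mathsf U_{d,s}$ be the set obtained from real orthogonal matrices of size $ds$. These sets were introduced in \cite{NOS} and have since been used to parametrize bistochastic matrices in neural networks \cite{DD}. The set $\mathsf O_{3,1}$ has volume zero \cite{BEKTZ}. In dimension three, the difference between real and complex entries disappears at the next order.

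\begin{proposition}\label{prop:ortho}
For every $s\geq2$ we have $\mathsf O_{3,s}=\mathsf U_{3,s}$.
\end{proposition}

\begin{proof}
A matrix in $\mathsf B_3$ with a degenerate pair of rows lies in $\mathsf O_{3,1}$, and direct sums of real matrices are real. So the last assertion of Theorem \ref{thm:bracelet} gives $\mathsf U_{3,s}\setminus\mathsf U_3\subseteq\mathsf O_{3,s}$.

Let $B\in\mathsf U_3$. Representing complex numbers by real $2\times2$ matrices gives $\mathsf U_3\subseteq\mathsf O_{3,2}$, see \cite[Proposition 4.2]{NOS}. This settles the case of even $s$.

For odd $s\geq3$, let $B'$ be a point nearest to $B$ on the boundary of $\mathsf U_3$, taken in the affine hull of $\mathsf B_3$. Either $\max_ig_i=0$ on the first two rows of $B'$, or $B'$ has a zero entry. In the latter case take a pair of rows containing that entry. One of the three numbers $\sqrt{\alpha_j\beta_j}$ vanishes, so the other two are equal. In both cases $B'$ has a degenerate pair of rows, and $B'\in\mathsf O_{3,1}$.

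The closed ball with centre $B$ passing through $B'$ lies in $\mathsf U_3$. Hence
\[
B'':=B+\frac{B-B'}{s-1}\in\mathsf U_3\subseteq\mathsf O_{3,s-1}.
\]
Since $sB=B'+(s-1)B''$, we conclude that $B\in\mathsf O_{3,s}$.
\end{proof}

\section{Generalized bracelet matrices in higher dimensions}\label{sec:higher}

\subsection{The bracelet conditions are not sufficient}

Neither of the two characterizations in the first sentence of Corollary \ref{cor:U3s} holds in all dimensions.

\begin{example}
For $0<\tau<1$, the matrix
\[
M=\begin{bmatrix}
\tau&1-\tau&1&0&0\\ 1-\tau&\tau&0&1&0\\ 0&0&1&1&0\\ 1&0&0&0&1\\ 0&1&0&0&1
\end{bmatrix}
\]
is realizable by Lemma \ref{lem:basic}, so $M/2\in\mathsf U_{5,2}$. Suppose that $V\in\mathcal U(5)$ vanishes wherever $M$ does. Orthogonality gives $V_{33}V_{34}=V_{45}V_{55}=0$. This forces four entries of modulus one, so $V$ is a permutation matrix up to phases. Hence $M/2$ is not the mean of two unistochastic matrices.
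\end{example}

\begin{proposition}\label{prop:strict}
For all $d\geq4$ and $s\geq1$ we have $\mathsf U_{d,s}\neq\mathsf L_{d,s}$.
\end{proposition}

\begin{proof}
Taking direct sums with an identity matrix, we may assume that $d=4$. Let $J$ be the $4\times4$ matrix of ones, regard $C$ as a $4\times4$ matrix, and put
\[
X:=I+\epsilon^2(J-4I)+a\epsilon^3(C-C^{\mathsf T}),\qquad 0<a<2 .
\]
Let $\alpha,\beta$ be two rows or two columns of $X$, and let $\epsilon\to0$. Two of the numbers $\sqrt{\alpha_j\beta_j}$ are of order $\epsilon$ and differ by at most $(a+o(1))\epsilon^2$. The other two are $(1+o(1))\epsilon^2$. So $X\in\mathsf L_{4,1}$ for small $\epsilon$, and $B:=(X+(s-1)I)/s\in\mathsf L_{4,s}$.

Suppose that $\mathsf U_{4,s}=\mathsf L_{4,s}$. Then $sB$ is realized by unitary matrices $U$ along a sequence with $a\to2$ and $\epsilon\to0$. After left multiplication by a block diagonal unitary, the blocks $U_{ii}$ are positive semidefinite, so $U_{ii}=I+O(\epsilon^2)$. Write $U_{ik}=\epsilon H_{ik}$ for $i\neq k$. Orthogonality of the block rows gives
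\[
H_{ik}+H_{ki}^*=-\epsilon\sum_{j\neq i,k}H_{ij}H_{kj}^*+O(\epsilon^2).
\]
For $(i,k)\in\{(1,2),(2,3),(3,1)\}$, take the real inner product of both sides with $H_{ik}-H_{ki}^*$. The left side becomes $\|H_{ik}\|_F^2-\|H_{ki}\|_F^2=2a\epsilon$. Divide by $2\epsilon$ and pass to a convergent subsequence. The limits satisfy $H_{ki}=-H_{ik}^*$ and $\|H_{ik}\|_F=1$ for all $i\neq k$, and for the three pairs above
\[
2=-\sum_{j\neq i,k}\operatorname{Re}\Tr(H_{ki}H_{ij}H_{jk}).
\]
Each of the two traces has modulus at most one, so both equal $-1$. Equality in the Cauchy--Schwarz inequality yields $H_{ij}H_{jk}=H_{ik}$ and $H_{ki}H_{ij}=H_{kj}$, for these pairs and $j\neq i,k$. Therefore
\[
H_{14}=H_{13}H_{34}=H_{13}H_{32}H_{24}=H_{12}H_{24}=H_{12}H_{21}H_{14}=-H_{12}H_{12}^*H_{14}.
\]
This forces $H_{14}=0$, a contradiction.
\end{proof}

\subsection{Matrices with few small entries}

From now on $d\geq3$. For $B\in\mathsf B_d$ and $M:=sB$, we call a position $(i,j)$ \emph{small} if $M_{ij}<3d$, and \emph{large} otherwise. A set $Z\subseteq[d]^2$ is \emph{hexagonal} if, up to transposition and permutations of rows and of columns,
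\begin{equation}\label{eq:hex}
Z=(\{1\}\times J_1)\cup(\{2\}\times J_2)\cup(\{3,\dots,d\}\times\{d\}),
\end{equation}
where $J_1,J_2$ are non-empty and partition $[d-1]$. Such a set has $2d-3$ elements.

\begin{lemma}\label{lem:clear}
Let $M$ be a non-negative $d\times d$ matrix with integer line sums. Suppose that for some row $i_0$ we have $M_{i_0j}\geq d-1$ in every column $j$ that contains a non-integer entry. Then $M$ is realizable.
\end{lemma}

\begin{proof}
For $i\neq i_0$, let $W_i$ have entries $\fr(M_{ij})$ in row $i$, entries $\lceil M_{ij}\rceil-M_{ij}$ in row $i_0$, and zeros elsewhere. It is realizable by Lemma \ref{lem:basic}(b). The matrix $M-\sum_iW_i$ is non-negative. It has integer entries outside row $i_0$, and hence everywhere.
\end{proof}

\begin{lemma}\label{lem:comb}
Suppose that the set $Z$ of small positions meets every line, has at most $2d-3$ elements, and is not hexagonal. Then there are rows $i_0,i_1$ and a column $j_0$ such that:
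\begin{enumerate}
\item $(i_0,j)$ is large for all $j\neq j_0$, and $(i_1,j_0)$ is large;
\item for every $i\neq i_1$ there is $j\neq j_0$ with $(i,j)$ and $(i_1,j)$ both large.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=3$, a set of three positions meeting every line is hexagonal. So $d\geq4$. Every line contains at most $d-2$ small positions. Call a row \emph{simple} if it contains exactly one. Simple rows exist because $|Z|<2d$. Let $S$ be the set of columns containing the small position of some simple row.

Suppose that $S=\{j_0\}$. Take a simple row $i_0$ and any $i_1$ with $(i_1,j_0)$ large. If (2) fails for some $i$, then rows $i$ and $i_1$ together have a small position in each column other than $j_0$. By counting, they have exactly $d-1$ small positions, and the other $d-2$ rows are simple. Then $Z$ is hexagonal, which is excluded.

Suppose that $S$ contains distinct columns $j_0,j_1$, and take corresponding simple rows $i_0,i_1$. This choice works unless some row $i$ has no large position outside the columns $j_0,j_1$. In that case row $i$ has exactly $d-2$ small positions and, by counting, all other rows are simple. If $S=\{j_0,j_1\}$, the transpose of $Z$ has the form \eqref{eq:hex} up to permutations, which is excluded. So $S$ contains a third column $j_2$, and we use it in place of $j_1$. Now every row has a large position outside the columns $j_0,j_2$: row $i$ has one in column $j_1$, and a simple row has $d-1\geq3$ large positions.
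\end{proof}

\begin{theorem}\label{thm:few}
Let $d\geq3$, $s\geq1$ and $B\in\mathsf B_d$. Suppose that the set $Z$ of positions where $B_{ij}<3d/s$ has at most $2d-3$ elements.
\begin{enumerate}
\item[(a)] If $Z$ is not hexagonal, in particular if $|Z|\leq2d-4$, then $B\in\mathsf U_{d,s}$.
\item[(b)] Let $Z$ be as in \eqref{eq:hex}. Let $\overline M$ be the $3\times3$ matrix obtained from $M=sB$ by merging the rows into the groups $\{1\},\{2\},\{3,\dots,d\}$ and the columns into the groups $J_1,J_2,\{d\}$. Then
\[
B\in\mathsf U_{d,s}\iff B\in\mathsf L_{d,s}\iff\overline M\text{ is realizable}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{switch} of size $\tau\in[0,1]$ at $(i,j)$, using row $i'\neq i$ and column $j'\neq j$, is the subtraction of the realizable matrix
\[
\tau(E_{ij}+E_{i'j'})+(1-\tau)(E_{ij'}+E_{i'j}).
\]
We shall always take $\tau$ at most the current entry at $(i,j)$, and the other three positions outside $Z$. After at most $2d$ such switches the matrix is still non-negative, with entries at least $d$ outside $Z$. It suffices to realize the matrix that remains.

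(a) If $Z$ misses a line, apply Lemma \ref{lem:clear} to $M$ or to its transpose. Otherwise take $i_0,i_1,j_0$ from Lemma \ref{lem:comb}. For each $i\neq i_1$, make a switch of size $\fr(M_{ij_0})$ at $(i,j_0)$, using row $i_1$ and a column provided by (2). Column $j_0$ now has integer entries, so Lemma \ref{lem:clear} applies with the row $i_0$.

(b) The first condition implies the other two. We claim that each of the other two implies that the first two rows of $M$ pass the test at $d$. If $B\in\mathsf L_{d,s}$, this follows from Theorem \ref{thm:bracelet}.

If $\overline M$ is realizable and $d$ is tight, Proposition \ref{prop:necessary} gives probability vectors $(u,u',x)$ and $(v',v,y)$ with $g_3\leq0$, $u\leq\overline M_{11}$ and $v\leq\overline M_{22}$. Choose probability vectors $p$ on $J_1$ and $q$ on $J_2$ with $M_{1j}=\overline M_{11}p_j$ on $J_1$ and $M_{2j}=\overline M_{22}q_j$ on $J_2$. The entries of $M$ outside $Z$ exceed one, so the pair $\big((up,u'q,x),(v'p,vq,y)\big)$ belongs to $\mathcal D_d$. It has $g_d\leq0$, which proves the claim.

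Assume now that the test at $d$ is passed. We make column $d$ integral while keeping the entries outside $Z$ at least $d$. Lemma \ref{lem:clear} with $i_0=3$ then finishes the proof.

Suppose that $d$ is not tight. Then
\[
\lceil M_{1d}\rceil-M_{1d}\leq s-M_{2d}-M_{1d}=\sum_{i\geq3}M_{id}.
\]
Choose $\tau_i\in[0,M_{id}]$, $i\geq3$, with sum $\lceil M_{1d}\rceil-M_{1d}$. Make switches of size $\tau_i$ at $(i,d)$, using row $1$ and a column of $J_2$. The entry at $(1,d)$ becomes an integer. Next remove the fractional parts of the entries at $(i,d)$, $i\geq3$, by switches using row $2$ and a column of $J_1$. After these $2(d-2)$ switches, column $d$ is integral.

Suppose that $d$ is tight, and take $(\alpha',\beta')\in\mathcal D_d$ with $g_d\leq0$. By \eqref{eq:tight}, $(x,y,M_{3d},\dots,M_{dd})$ is a probability vector. Lemma \ref{lem:basic}(d) gives a realizable $W$ with this last column, first two rows $\alpha',\beta'$, and entries at most $2$. Then $M-W$ is non-negative, has entries at least $3d-2$ outside $Z$, and has an integral last column.
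\end{proof}

The hypothesis of Theorem \ref{thm:few} can only hold when $s$ is at least of order $d^2$. We shall use the theorem for fixed $d$ and large $s$.

\subsection{The volume of the complement}

One more pattern of small entries has to be considered.

\begin{lemma}\label{lem:cross}
If all positions $(i,j)$ with $i,j\geq2$ are large, then $B\in\mathsf U_{d,s}$.
\end{lemma}

\begin{proof}
If $\tau:=\fr(M_{11})>0$, then the other entries of the first row sum to at least $1-\tau$, and so do those of the first column. Choose probability vectors with first coordinate $\tau$, dominated by this row and this column, and subtract the matrix given by Lemma \ref{lem:basic}(c). The entry at $(1,1)$ is now an integer.

Next subtract the matrix $W_1$ from the proof of Lemma \ref{lem:clear}, built from the current matrix with $i_0=2$. It vanishes in the first column, and the first row becomes integral. The entries with $i,j\geq2$ are still at least $3d-2$. So Lemma \ref{lem:clear} applies to the transpose.
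\end{proof}

View the positions as the edges of the complete bipartite graph on the rows and the columns. For a spanning tree $T$, the entries outside $T$ are coordinates on the affine hull of $\mathsf B_d$. Indeed, removing leaves one at a time expresses the entries in $T$ as affine functions of the others, with integer coefficients. The changes between these coordinate systems are therefore unimodular. They all define the same Lebesgue measure, which we take as $\vol$.

For a hexagonal $Z$, let $\mathsf F_Z$ be the face of $\mathsf B_d$ on which the entries in $Z$ vanish. We measure it in the same way, using spanning trees disjoint from $Z$; there are $(d-1)^2-(2d-3)=(d-2)^2$ coordinates. For $\xi\in\mathbb R_+^Z$, let $t(\xi)\in\mathbb R_+^3$ list the sums of $\xi$ over the three parts in \eqref{eq:hex}. Put
\[
c_d:=\sum_{Z\text{ hexagonal}}\vol(\mathsf F_Z)\int_{\mathbb R_+^Z}\omega\big(t(\xi)\big)\,\mathrm d\xi .
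\]

\begin{theorem}\label{thm:volume}
Fix $d\geq3$. Then $0<c_d<\infty$ and, as $s\to\infty$,
\[
\vol(\mathsf B_d\setminus\mathsf U_{d,s})=c_d\,s^{-(2d-3)}+O\big(s^{-(2d-2)}\big),
\qquad
\vol(\mathsf L_{d,s}\setminus\mathsf U_{d,s})=O\big(s^{-(2d-2)}\big).
\]
\end{theorem}

\begin{proof}
Let $s>3d^3$. Partition $\mathsf B_d$ into the sets $\mathsf B_d(Z)$ of matrices whose set of small positions is exactly $Z$. Fix a non-empty part, and let $c$ be the number of connected components of the graph of large positions. Some spanning tree contains only $c-1$ elements of $Z$, so
\begin{equation}\label{eq:volZ}
\vol\mathsf B_d(Z)\leq(3d/s)^{|Z|-c+1}.
\end{equation}

The small entries of a matrix in $\mathsf B_d(Z)$ sum to less than one. Hence each component contains as many rows as columns, say $m_1,\dots,m_c$, and
\[
|Z|-c+1\geq d^2-\sum_{\nu=1}^cm_\nu^2-c+1 .
\]
For $c=2$ the right side is $2m_1m_2-1\geq2d-3$, with equality only if $\{m_1,m_2\}=\{1,d-1\}$. For $c\geq3$ it exceeds $2d-3$, since merging two of the $m_\nu$ strictly decreases it. So if $c\geq2$, then either the exponent in \eqref{eq:volZ} is at least $2d-2$, or $Z$ is contained in the union of one row and one column. In the latter case $\mathsf B_d(Z)\subseteq\mathsf U_{d,s}$ by Lemma \ref{lem:cross}. If $c=1$, then either the exponent is at least $2d-2$, or Theorem \ref{thm:few} applies.

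This proves the estimate for $\mathsf L_{d,s}\setminus\mathsf U_{d,s}$. It also shows that only hexagonal sets contribute to the leading term of $\vol(\mathsf B_d\setminus\mathsf U_{d,s})$.

\smallskip

Let $Z$ be as in \eqref{eq:hex}. The face $\mathsf F_Z$ contains a matrix that is positive outside $Z$. Namely, take $B_{1d}=B_{2d}=1/2$, spread the rest of rows $1$ and $2$ uniformly over $J_2$ and $J_1$, and make the other rows equal. So $\vol\mathsf F_Z>0$. Since $\omega$ is bounded, compactly supported and positive near zero, we get $0<c_d<\infty$.

The graph of large positions stays connected when $(1,d)$ is removed. We may therefore use as coordinates $\xi:=(sB_e)_{e\in Z}$, the entry $\eta:=B_{1d}$, and a list $\zeta$ of further entries outside $Z$.

On $\mathsf B_d(Z)$, the matrix $\overline M$ has diagonal $t=t(\xi)$ and off-diagonal entries greater than one. So condition (ii) of Theorem \ref{thm:three} can only hold for the given ordering of its columns. By Lemma \ref{lem:G}(c) we may exchange the indices $2$ and $3$ in \eqref{eq:hole}. Theorem \ref{thm:few}(b) then shows that $B\in\mathsf B_d(Z)$ fails to be $s$-unistochastic exactly when
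\begin{equation}\label{eq:periodic}
\dist(2s\eta+t_1+t_3-t_2,\,2\mathbb Z+1)<\omega(t).
\end{equation}

Fix $\xi$ with $\omega(t)>0$; its coordinates are then less than one. Let $K_\xi$ be the set of $(\eta,\zeta)$ for which $B\in\mathsf B_d(Z)$. It is a convex subset of the unit cube. It is defined by the linear inequalities of $\mathsf F_Z$, with constant terms shifted by $O(1/s)$. Hence $\vol K_\xi=\vol\mathsf F_Z+O(1/s)$, uniformly in $\xi$.

Since $\omega\leq1$, condition \eqref{eq:periodic} selects a $1/s$-periodic set of values of $\eta$ of density $\omega(t)$. Each line in the $\eta$-direction meets $K_\xi$ in an interval. So the part of $K_\xi$ satisfying \eqref{eq:periodic} has volume $\omega(t)\vol\mathsf F_Z+O(1/s)$. Integrating over $\xi$, with the Jacobian $s^{-(2d-3)}$, and summing over $Z$ completes the proof.
\end{proof}

\end{document}
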